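# How far the skewing method can go: sharp noise and design thresholds for nonrandom convex combinations of gamma and beta local linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funke and Hirukawa (2021) showed that a convex combination of three gamma or beta local linear estimators converges as fast as a local cubic estimator. We determine when this is possible for convex combinations of any number of such estimators whose weights, shifts and smoothing parameters are fixed in advance. The curve has four derivatives and is estimated at an interior point. The unknown design density is positive and Hölder of order $\alpha$ near that point, and the noise level $\sigma$ may decrease with the sample size $n$. Shifts, smoothing parameters and $\sigma$ are confined to wide polynomial ranges.

With one smoothing parameter, the local cubic rate $(\sigma^2/n)^{4/9}$ is attainable if and only if $\alpha\ge2$ and $\sigma\gtrsim n^{-2/5}$. An explicit combination with a continuum of smoothing parameters relaxes these conditions to $\alpha\ge1$ and $\sigma\gtrsim n^{-1}$. No combination in the class can relax either condition further or beat that rate, even when the curve is a parabola.

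*JEL classification:* C13, C14

*Keywords:* Beta kernel; Design adaptivity; Gamma kernel; Local linear regression; Lower bound; Skewing

## 1. Introduction

This paper asks how far a convex combination of local linear ("LL") estimators can replace a local cubic estimator. The skewing method of Choi and Hall (1998) fits lines at points slightly away from the target, evaluates them at the target, and averages the results. Funke and Hirukawa (2021) carried the method over to the beta and gamma kernels of Chen (1999, 2000, 2002). Their weights and shifts do not involve the design. Their estimator converges at the rate $n^{-4/9}$ when the noise level is fixed and the design density has a Hölder-continuous second derivative.

There is a reason to examine these two conditions. A local cubic fit removes the curvature of the regression function exactly, in every sample. Skewing removes it only when the design points are spread evenly around the target. Unevenness comes both from roughness of the design density and from sampling, and the second source matters once the noise level is as small as the LL bias. This happens in the Monte Carlo study of Funke and Hirukawa (2021). Their errors have standard deviation $0.05$, while the leading LL bias in their Model A at $x=1$ and $b=0.02$ is about $0.08$ in absolute value.

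Several extensions of skewing are known. He and Huang (2009) average over a continuum of shifts with one bandwidth. Cheng et al. (2000) treat density estimation, and Nishida (2017) uses skewing to stabilize the variance. Signed combinations across bandwidths or locations appear in Härdle (1986) and Cheng et al. (2007). For asymmetric kernels, Genest and Ouimet (2024) extend LL smoothing to the simplex, and Ouimet (2026) studies the minimaxity of the gamma density estimator. We are not aware of earlier lower bounds over all skewing schemes that account for the noise level or the smoothness of the design.

We obtain three results for combinations fixed in advance, under the conditions in Section 2.2.

1. With one smoothing parameter, no number of shifts improves on the rate of the Funke–Hirukawa estimator. We find that rate as a function of $n$, $\sigma$ and $\alpha$.
2. When the smoothing parameter varies across the fits, positive weights can cancel the whole first-order effect of the design. A Lipschitz design density then suffices for the local cubic rate, and the noise level may be as small as $1/n$.
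3. Positive weights cannot cancel the second-order effect. The two conditions just stated are therefore necessary.

Some of the underlying ideas are familiar. The effect of the design on kernel smoothers is discussed by Chu and Marron (1991) and Fan (1992). We measure it by an influence function in the sense of Hampel (1974). That removing first-order sensitivity to a nuisance function halves the accuracy required of it is the principle of Neyman orthogonality (see Chernozhukov et al., 2018). Our contribution is to achieve this with positive weights and to prove the matching lower bounds.

Section 2 states the results, Section 3 compares them with local cubic estimation, and Section 4 concludes. The Appendix contains the proofs.

We write $\phi$ for the standard normal density and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. The notation $u\asymp v$ means $cv\le u\le Cv$. All bounds hold for sufficiently large $n$.

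## 2. Skewed Estimators and Their Best Convergence Rates

### 2.1. The Class of Estimators

We observe $Y_i=m(X_i)+\sigma\epsilon_i$ for $i=1,\dots,n$, and estimate $m(x)$. The regressor takes values in $\mathcal X=\mathbb R_+$ or $\mathcal X=[0,1]$. The corresponding gamma and beta kernels are
$$K_{z,b}(u)\propto u^{z/b}e^{-u/b}\qquad\text{and}\qquad K_{z,b}(u)\propto u^{z/b}(1-u)^{(1-z)/b}.$$
Put $V(z)=z$ in the gamma case and $V(z)=z(1-z)$ in the beta case.

Let $\hat m_b(x|z)$ be the value at $x$ of the least squares line with weights $K_{z,b}(X_i)$. The *shift* and *width* of this fit are
$$t=z-x,\qquad r=\sqrt{bV(z)}.$$
A *scheme* is a nonrandom probability measure $\Lambda$ on pairs $(z,b)$, or equivalently on pairs $(t,r)$. Writing $\langle\cdot\rangle$ for the average under $\Lambda$, we define the skewed estimator
$$\tilde m_\Lambda(x)=\big\langle \hat m_b(x|z)\big\rangle .$$

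The Funke–Hirukawa scheme uses one $b$. It puts weights proportional to $(\lambda,1,\lambda)$ on the shifts $(-t_\lambda,0,t_\lambda)$, where $t_\lambda^2=(2\lambda+1)bV(x)/(2\lambda)$. The value $\lambda=\infty$ gives their two-point limit.

### 2.2. Regularity Conditions

Fix $x$ and an interval $J=[x-d,x+d]$ in the interior of $\mathcal X$. Also fix $\alpha>0$, $L\ge\max\{2,8d,1/d\}$ and an arbitrarily small $\eta\in(0,1/10)$.

**Assumption 1.** The pairs $(X_i,\epsilon_i)$ are i.i.d., with $E(\epsilon_i|X_i)=0$ and $E(\epsilon_i^2|X_i)=1$. The noise level satisfies $n^{-2+2\eta}\le\sigma\le1$.

**Assumption 2.** The curve satisfies $|m^{(j)}|\le L$ on $\mathcal X$ for $j=2,3,4$. The design density $f$ is at least $1/L$ on $J$. With $j_0=\lceil\alpha\rceil-1$, the functions $f,\dots,f^{(j_0)}$ are bounded by $L$ on $J$, and $f^{(j_0)}$ is Hölder of order $\alpha-j_0$ there with constant $L$.

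**Assumption 3.** The scheme is supported on pairs with $|z-x|\le n^{-\eta}$ and $n^{-2+\eta}\le b\le n^{-\eta}$.

In Assumption 2, $\alpha=1$ means that $f$ is Lipschitz. Assumption 3 says that each fit is local and uses a growing number of observations. The number of fits is unrestricted, and a shift may be far larger than its width.

Let $\mathcal S$ be the set of schemes satisfying Assumption 3, and let $\mathcal S_1\subset\mathcal S$ consist of those with a single value of $b$. A scheme may depend on $n$, $\sigma$ and all fixed quantities. Its risk $R(\Lambda)$ is defined by
$$R(\Lambda)^2=\sup_{m,f}E\min\Big\{1,\;E\big[\{\tilde m_\Lambda(x)-m(x)\}^2\,\big|\,X_1,\dots,X_n\big]\Big\},$$
where the supremum is over Assumption 2. The truncation prevents exponentially rare singular designs from deciding the risk.

Every lower bound below remains true if $m$ is held equal to the single parabola $q(u)=(u-x)^2$ and the supremum is taken over $f$ alone.

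The rates are expressed through
$$\rho(s)=(\sigma^2/n)^{s/(2s+1)},\qquad s_1=\min\{2+\alpha,4\},\qquad s_2=\min\{2+2\alpha,4\}.$$

### 2.3. Skewing with One Smoothing Parameter

**Theorem 1.** *Under Assumptions 1–3,*
$$\inf_{\Lambda\in\mathcal S_1}R(\Lambda)\asymp\rho(s_1)+\sigma^{3/4}n^{-1/2}.$$
*For every fixed $\lambda\in(0,\infty]$, the Funke–Hirukawa scheme attains this order with $b=\min\{(\sigma^2/n)^{2/(2s_1+1)},\sigma\}$.*

Both terms come from the design influence function
$$\psi_{t,r}(u)=(r-ty)(y^2-1)\phi(y),\qquad y=(u-t)/r. \tag{1}$$
The usual skewing condition $\langle r^2-t^2\rangle=0$ removes the leading bias. It leaves in the conditional bias the term
$$\frac{m''(x)}{2nf(x)}\sum_{i=1}^n\langle\psi_{t,r}\rangle(X_i-x). \tag{2}$$
For widths of order $h$, the mean of (2) is $O(h^{s_1})$. Its standard deviation is of order $h^2/\sqrt{nh}$, however small $\sigma$ is.

**Remark 1.** Suppose that all widths equal one and the shifts have finite variance. The proof shows that $\langle\psi_{t,1}\rangle\equiv0$ would force the characteristic function of the shifts to equal $\sqrt{1-\omega^2/2}$ for $|\omega|<\sqrt2$. This is impossible, because that function has an unbounded derivative.

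### 2.4. An Extension: A Scheme That Is Insensitive to the Design

We now remove (2) by letting the width vary. Put
$$\theta=\sqrt{3/8},\qquad a_2=4\theta^2(1-\theta)^2,\qquad a_1=4\theta(1-\theta)-3a_2,\qquad a_0=3-4\theta .$$
The polynomial $a_2s^2-a_1s+a_0$ has complex roots $\kappa\pm i\nu$, where $\kappa\approx0.606$ and $\nu\approx1.440$. Let $\xi^*=\pi/\nu$.

Let $W$ have density $w^2\phi(w)$ on $\mathbb R$, and let $\Pi_\xi$ be the law of
$$(t,r)=e^{\xi/2}\big(\sqrt{1-\theta}\,W,\ \sqrt\theta\big).$$
Define $\Lambda_*$ as the probability measure proportional to
$$a_2\nu\Big\{\delta_{(0,1)}+e^{(\kappa-1)\xi^*}\delta_{(0,\,e^{\xi^*/2})}\Big\}+\int_0^{\xi^*}e^{(\kappa-1)\xi}\sin(\nu\xi)\,\Pi_\xi\,d\xi , \tag{3}$$
where $\delta$ denotes a point mass. All weights in (3) are nonnegative. Two unshifted fits, of widths $1$ and about $2.98$, receive weights of about $0.23$ and $0.10$. The shifted fits receive the rest.

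**Proposition 1.** *Under $\Lambda_*$, we have $\langle r^2-t^2\rangle=0$, and $\langle\psi_{t,r}\rangle(u)=0$ for every real $u$.*

To obtain a scheme $\Lambda_h$, condition $\Lambda_*$ on $|t|\le\log n$ and multiply $(t,r)$ by $h$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $n^{-1+2\eta/3}\le h\le n^{-1/9}$. Then $\Lambda_h$ belongs to $\mathcal S$, satisfies $\langle|t|\rangle\le2\langle r\rangle$, and has*
$$R(\Lambda_h)\le C\Big(h^{s_2}+\frac hn+\frac{\sigma}{\sqrt{nh}}\Big).$$
*In particular, $h=\min\{(\sigma^2/n)^{1/(2s_2+1)},(\sigma^2n)^{1/3}\}$ gives*
$$R(\Lambda_h)\le C\{\rho(s_2)+(\sigma/n)^{2/3}\}.$$

**Remark 2.** Exact cancellation needs infinitely many fits. In a finite mixture of the functions (1), the term with the largest $r$, and among those the largest $t$, dominates as $u\to\infty$.

### 2.5. A Lower Bound for All Schemes

**Theorem 3.** *Under Assumptions 1–3, every $\Lambda\in\mathcal S$ satisfies*
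$$R(\Lambda)\ge c\big\{\rho(s_2)+\sigma^{4/5}n^{-8/15}\big\}.$$
*If also $\langle|t|\rangle\le A\langle r\rangle$ for a fixed $A$, then*
$$R(\Lambda)\ge c\big\{\rho(s_2)+(\sigma/n)^{2/3}\big\}.$$

Thus the scheme of Theorem 2 has the best possible order in all of $\mathcal S$ whenever $\sigma\ge1/n$. Among schemes with $\langle|t|\rangle\le A\langle r\rangle$, where $A\ge2$, it has the best order at every noise level in Assumption 1.

**Remark 3.** The obstruction consists of terms whose sign is the same for every fit. On the parabola, sampling from a flat design adds about $r/\{8\sqrt\pi\,nf(x)\}$ to the mean of a fit. A slow ripple in the design, averaged over its phase, subtracts a constant multiple of $r^4$. Changing the unknown $f$ exposes each term separately, and positive weights cancel neither.

## 3. Comparison with Local Cubic Estimation

**Corollary 1.** *Let Assumptions 1–3 hold with $\sigma=\sigma_n$. For every $\alpha>0$, the gamma or beta local cubic estimator with $b=(\sigma^2/n)^{2/9}$ has risk $O\{\rho(4)\}$. Moreover:*

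*(i) a sequence of schemes in $\mathcal S_1$ attains this order if and only if $\alpha\ge2$ and $\liminf n^{2/5}\sigma_n>0$;*

*(ii) a sequence of schemes in $\mathcal S$ attains it if and only if $\alpha\ge1$ and $\liminf n\sigma_n>0$;*

*(iii) no sequence of schemes in $\mathcal S$ has risk $o\{\rho(4)\}$, however large $\alpha$ is.*

Table 1 gives some examples. The two middle columns are exact orders, and the last is the order attained by the local cubic estimator.

**Table 1.** Convergence rates.

| Setting | Best in $\mathcal S_1$ | Best in $\mathcal S$ | Local cubic |
|---|---|---|---|
| $\sigma=1,\ \alpha=2$ | $n^{-4/9}$ | $n^{-4/9}$ | $n^{-4/9}$ |
| $\sigma=1,\ \alpha=1$ | $n^{-3/7}$ | $n^{-4/9}$ | $n^{-4/9}$ |
| $\sigma=1,\ \alpha=1/2$ | $n^{-5/12}$ | $n^{-3/7}$ | $n^{-4/9}$ |
| $\sigma=1/n,\ \alpha=2$ | $n^{-5/4}$ | $n^{-4/3}$ | $n^{-4/3}$ |

## 4. Conclusion

Under Assumptions 1–3, the estimator of Funke and Hirukawa (2021) has the best rate available with one smoothing parameter. Varying that parameter halves the design smoothness needed for the local cubic rate, and lowers the noise threshold from $n^{-2/5}$ to $n^{-1}$. Both new thresholds are sharp.

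One case is not fully settled. For $\sigma<1/n$ and unrestricted ratios of shift to width, Theorems 2 and 3 can leave a gap between $\sigma^{4/5}n^{-8/15}$ and $(\sigma/n)^{2/3}$. The lower bounds do not cover signed or data-dependent weights. We have not optimized constants or studied finite-sample performance.

## A Appendix

### A.1. Useful Lemmas

For a pair $(z,b)$ allowed by Assumption 3, put
$$y_i=\frac{X_i-z}{r},\qquad k(y)=\frac{K_{z,b}(z+ry)}{\sqrt{2\pi}\,K_{z,b}(z)},$$
with $k=0$ outside the support. Inside the support, both kernels satisfy
$$-\log\{\sqrt{2\pi}\,k(y)\}=\int_0^y \frac{sV(z)}{V(z+rs)}\,ds .$$
The inequality $V(z+rs)\le V(z)+r|s|$ gives the first bound below. Together with Taylor's formula on $|y|\le r^{-1/4}$, it gives the second:
$$k(y)\le Ce^{-3|y|},\qquad \big|k(y)-\phi(y)\{1+r\gamma(z)y^3\}\big|\le Cr^2e^{-2|y|}, \tag{A.1}$$
where $\gamma=V'/(3V)$.

Observations with $|X_i-z|>d/2$ therefore contribute $O(e^{-n^c})$ to the weighted sums below. We omit terms of this size, since all bounds to be proved are of polynomial order.

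Let $H=(H_0,\dots,H_4)=(1,\,y,\,y^2-1,\,y^3-3y,\,y^4-6y^2+3)$ and $\mathbf e=\int\phi H=(1,0,0,0,0)$. Define
$$M=\frac1{nr}\sum_ik(y_i)H(y_i),\qquad M^\phi=\frac1{nr}\sum_i\phi(y_i)H(y_i),\qquad Z=M-M^\phi .$$
The weighted least squares line for $y^2-1$ has intercept and slope
$$\Theta(M)=\binom{\Theta_0}{\Theta_1}=\begin{pmatrix}M_0&M_1\\M_1&M_0+M_2\end{pmatrix}^{-1}\binom{M_2}{M_3+2M_1}.$$
This map is homogeneous of degree zero, and
$$\begin{aligned}\Theta_0(\mathbf e+g)&=g_2-(g_0g_2+g_1g_3+2g_1^2)+O(|g|^3),\\ \Theta_1(\mathbf e+g)&=g_3+2g_1-\{g_1g_2+(g_0+g_2)(g_3+2g_1)\}+O(|g|^3).\end{aligned} \tag{A.2}$$

Since $q(z+ry)=t^2+r^2+2try+r^2(y^2-1)$, the fit to $q$ takes at $x$ the value
$$Q=r^2-t^2+r^2\Theta_0(M)-rt\,\Theta_1(M). \tag{A.3}$$
The linear part of the last two terms is $D(g)=r^2g_2-rt(g_3+2g_1)$. It satisfies
$$D(\mathbf e)=0,\qquad D(M^\phi)=\frac1n\sum_i\psi_{t,r}(X_i-x). \tag{A.4}$$

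From now on, multiply $\Theta$ by a smooth cutoff that equals one near the segment $\{a\mathbf e:1/L\le a\le L\}$, so that $\Theta$ and its derivatives are bounded. Choose the cutoff invariant under a joint change of sign of $M_1$ and $M_3$. Under that reflection, $\Theta_1$ changes sign. We define $Q$ by (A.3) with this version of $\Theta$.

**Lemma A.1.** *The following hold uniformly over Assumptions 2 and 3.*

*(i) There is a design event $\mathcal E$, with $P(\mathcal E^c)\le e^{-n^c}$, on which (A.3) is the actual fit to $q$ for all $(z,b)$. On $\mathcal E$, for every fixed polynomial $P$,*
$$\frac1{nr}\sum_ik(y_i)P(y_i)=f(x)\int\phi P+o(1),\qquad \frac1{nr}\sum_ie^{-|y_i|}\le C.$$
*Also $\hat m_b(x|z)=\sum_il_iY_i$, with $|l_i|\le C(1+|t|/r)e^{-2|y_i|}/(nr)$ on $\mathcal E$.*

*(ii) $\|M-EM\|_4+\|M^\phi-EM^\phi\|_4\le C(nr)^{-1/2}$, $\ |EZ|\le Cr$, and $\|Z-EZ\|_2\le Cr(nr)^{-1/2}$.*

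*(iii) Put $B=E\Theta(M)-\Theta(EM)$ and define $B^\phi$ likewise from $M^\phi$. Then $|B^\phi|\le C/(nr)$ and $|B-B^\phi|\le C/n$. If $f$ is constant on $J$, then*
$$B_0^\phi=\frac{1+o(1)}{8\sqrt\pi\,nrf(x)},\qquad B_1^\phi=0.$$

*Proof.* (i) Divide $J$ into equal cells of length $\asymp n^{-1+\eta/4}$. Let $\mathcal E$ be the event that every cell count is within a factor $1\pm n^{-\eta/10}$ of its mean. Bernstein's inequality gives the probability bound. As $r\ge cn^{-1+\eta/2}$, the cells have length $o(r)$. Riemann approximation and (A.1) give the two displayed statements. The remaining claims follow from the least squares formula.

(ii) These are the usual moment bounds for i.i.d. sums, using (A.1) and $nr\ge1$.

(iii) Taylor's formula and (ii) bound $B^\phi$. Put $M^s=M^\phi+sZ$ for $s\in[0,1]$. The derivative of $E\Theta(M^s)-\Theta(EM^s)$ in $s$ is
$$E\big[\{\Theta'(M^s)-\Theta'(EM^s)\}(Z-EZ)\big]+\{E\Theta'(M^s)-\Theta'(EM^s)\}EZ .$$
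Both terms are $O(1/n)$ by (ii), which bounds $B-B^\phi$.

For constant $f$, reflection about $z$ gives $B_1^\phi=0$. Next, $H_0H_2+H_1H_3+2H_1^2=y^4-1$. Hence (A.2) gives
$$nrf(x)B_0^\phi\to-\int(y^4-1)\phi^2(y)\,dy=\frac1{8\sqrt\pi}.\qquad\square$$

The next lemma supplies both upper bounds.

**Lemma A.2.** *Suppose that $\Lambda\in\mathcal S$ has all widths $r\asymp h$, that $\langle|t|^5\rangle\le Ch^5$, and that*
$$|\langle r^2-t^2\rangle|+|\langle r^2t\rangle|+|\langle t^3\rangle|\le Ch^4. \tag{A.5}$$
*On $\mathcal E$, the conditional variance of $\tilde m_\Lambda(x)$ is at most $C\sigma^2/(nh)$. Its conditional bias differs there from (2) by a variable of $L^2$ norm at most $C(h^{s_2}+h/n)$.*

*Proof.* The variance bound follows from Lemma A.1(i) and Minkowski's inequality.

Put $\ell=t/h$, $\ \zeta=h^{\min(\alpha,1)}+(nh)^{-1/2}$ and $g=M/f(x)-\mathbf e$. Then $\|g\|_4\le C(1+|\ell|)\zeta$. Expand $m$ to third order about $x$. The linear part is reproduced exactly. By Lemma A.1(i), the Taylor remainder contributes $O\{(1+|\ell|)^5h^4\}$ to each fit.

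When $g=0$, the lines fitted to $y^2$ and $y^3$ are $1$ and $3y$. So the fit to $(u-x)^3$ takes at $x$ the value
$$-2t^3+O\{(1+|\ell|)^2h^3|g|\}.$$

For the quadratic term, (A.2)–(A.4) give
$$Q=r^2-t^2+\frac{D(M^\phi)+D(Z)}{f(x)}+O\{(1+|\ell|)h^2|g|^2\}.$$
Use (A.1), Lemma A.1(ii) and $\int\phi\,y^3H=(0,3,0,6,0)$. They show that $D(Z)/f(x)$ equals $-12\gamma(x)r^2t$ plus a variable of $L^2$ norm $O\{(1+|\ell|)^2h^3\zeta\}$.

Now average over $\Lambda$ and apply (A.4) and (A.5). Apart from (2), the total has norm $O(h^4+h^3\zeta+h^2\zeta^2)$. Since $h\le\zeta$, this is $O(h^2\zeta^2)=O(h^{s_2}+h/n)$. $\square$

The last lemma shows that a small risk restricts the moments of any scheme.

**Lemma A.3.** *Let $\Lambda\in\mathcal S$, and let $R\le1$ be its risk with $m=q$ fixed. Then:*

*(a) $R\ge c\sigma\{n\langle r+|t|\rangle\}^{-1/2}$, and $\|\langle Q\rangle\|_2\le2R$ for every $f$ in Assumption 2;*

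*(b) $\langle t^2\rangle\le C(\langle r^2\rangle+R)$;*

*(c) $\langle r\rangle\le CnR$;*

*(d) $\langle r^4\rangle\le CR$;*

*(e) $\langle r^2\rangle\le CR^{2/s_2}$.*

*Proof.* We specify densities on $J$ only. Their remaining mass is placed anywhere outside $J$.

**Step 1: parts (a) and (b).** A weighted least squares line passes through the weighted means, and its slope is a convex combination of chord slopes. Hence, on $\mathcal E$, the fit to a function with Lipschitz constant $1/a$ has error at most $C(r+|t|)/a$ at $x$.

Apply this to $p(u)=(1-|u-x|/a)_+$, with $a$ a sufficiently large constant multiple of $\langle r+|t|\rangle$. We get $\sum_i\langle l_i\rangle p(X_i)\ge1/2$. On $\mathcal E$, at most $Cna$ observations lie in the support of $p$. The Cauchy–Schwarz inequality gives $\sum_i\langle l_i\rangle^2\ge c/(na)$, which proves the first claim.

In particular, $R\ge n^{-3}$. On $\mathcal E$ the conditional bias is $\langle Q\rangle$, and $|Q|\le1$ always. This proves the second claim.

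Since $\Theta$ is bounded, (A.3) gives $Q\le Cr^2-t^2/2$. Part (b) follows.

**Step 2: part (c).** Let $Q^0$ be the value of (A.3) at $M=\int kH$. If $f$ is constant on $J$, homogeneity and Lemma A.1(iii) give
$$EQ=Q^0+\frac{r\{1+o(1)\}}{8\sqrt\pi\,nf(x)}.$$
Here we used $r(r+|t|)/n=o(r/n)$.

The quantity $Q^0$ does not depend on the level of $f$. Take the levels $1/(4d)$ and $1/(3d)$, average over $\Lambda$, and subtract. Part (a) then gives (c). It also follows that $|\langle Q^0\rangle|\le CR$.

**Step 3: rippled designs.** For $\omega\ge1$ and $\vartheta\in[0,2\pi)$, take
$$f(u)=\frac{1+\tau\cos(\omega u+\vartheta)}{4d},\qquad \tau=\tau_0\,\omega^{-\alpha}.$$
These densities satisfy Assumption 2 when $\tau_0$ is a small constant. Let a bar denote the average over $\vartheta$, and put
$$\Delta=\overline{\Theta(EM)}-\Theta\Big(\int kH\Big).$$

Reflection about $z$ maps $\vartheta$ to $-2\omega z-\vartheta$, so $\overline{B_1^\phi}=0$. Lemma A.1(iii) now gives
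$$\overline{EQ}=Q^0+r^2\Delta_0-rt\Delta_1+O(r/n).$$
By (a) and Step 2, uniformly in $\omega\ge1$,
$$\big|\langle r^2\Delta_0-rt\Delta_1\rangle\big|\le CR. \tag{A.6}$$

**Step 4: part (d).** Take $\omega=1$. With $f$ and its derivatives evaluated at $z$,
$$\frac{EM}{f}=\int kH+r\frac{f'}f\int kHy+r^2\frac{f''}{2f}\int kHy^2+O(r^3).$$
Expand $\Theta$ about $\int kH$. The term of order $r$ is $f'/f$ times a vector free of $\vartheta$, so it averages to zero.

In the terms of order $r^2$, replacing $k$ by $\phi$ costs $O(r^3)$. By (A.2), those terms then equal
$$r^2\big(f''/f-2(f'/f)^2,\ 0\big).$$
Since $(\log f)''$ averages to zero, $\overline{f''/f}=\overline{(f'/f)^2}$. This common value is a constant $c_0>0$.

Hence $r^2\Delta_0-rt\Delta_1=-c_0r^4\{1+O(r+|t|)\}$, and (A.6) gives (d).

**Step 5: part (e).** For $\alpha\ge1$ this follows from (d), so let $\alpha<1$. Put $a=\omega r$ and $\vartheta'=\omega z+\vartheta$. By homogeneity,
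$$\Theta(EM)=\Theta\Big(\int kH+\tau\int kH\cos(ay+\vartheta')\Big)=\Theta\Big(\int kH+\frac{\tau N}{1+\tau\cos\vartheta'}\Big),$$
where $N=\int kH\{\cos(ay+\vartheta')-\cos\vartheta'\}$ satisfies $|N|\le C\min(1,a)$.

Expand in $\tau$ to second order. By the last expression, the remainder is $O(\tau^3|N|)=O(\tau^2r^\alpha)$. By the middle expression, the linear term averages to zero. In the quadratic term, replacing $k$ by $\phi$ costs $O(\tau^2r)$. Finally,
$$\int\phi H_j\cos(ay+\vartheta')=a^je^{-a^2/2}\cos(\vartheta'+j\pi/2).$$
Substituting in (A.2) and averaging over the phase gives
$$\Delta=\big(-\tfrac12\tau^2\chi(a),\,0\big)+O(\tau^2r^\alpha),\qquad \chi(a)=(a^2-a^4)e^{-a^2}.$$
By (A.6) and (b),
$$|\langle r^2\chi(\omega r)\rangle|\le CR\,\omega^{2\alpha}+Cn^{-c}\langle r^2\rangle\qquad(\omega\ge1). \tag{A.7}$$
For $\omega<1$, the left side is at most $C\omega^2n^{-\eta}\langle r^2\rangle$ directly.

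The function $\chi$ changes sign, so we combine frequencies through the identity
$$4\int_0^\Omega\chi(\omega r)\log(\Omega/\omega)\frac{d\omega}\omega=1-e^{-\Omega^2r^2}.$$
To check it, apply $\Omega\,\partial_\Omega$ twice to each side.

Take $\Omega=R^{-1/(2+2\alpha)}$, which lies in $[1,n^2]$. Integrate (A.7) and use $r^2e^{-\Omega^2r^2}\le\Omega^{-2}$. This gives
$$\langle r^2\rangle\le\Omega^{-2}+CR\,\Omega^{2\alpha}+Cn^{-c}(\log n)^2\langle r^2\rangle .$$
Absorbing the last term on the left yields $\langle r^2\rangle\le CR^{1/(1+\alpha)}$, which is (e). $\square$

### A.2. Proof of Theorem 1

Put $h=\sqrt{bV(x)}$. For a scheme in $\mathcal S_1$, $r/h\to1$ uniformly.

**Step 1: the upper bound.** The Funke–Hirukawa shifts are symmetric and $O(h)$, with $\langle t^2\rangle=h^2$. Also $r^2=h^2+bV'(x)t+O(h^4)$. Thus Lemma A.2 applies.

We have $\int\psi_{t,r}=0$ and $\int u\,\psi_{t,r}(u)\,du=-2r^2t$. Expanding $f$ about $x$ shows that (2) has mean $O(h^{s_1})$. Its variance is $O(h^3/n)$. Since $h/n\le h^2/\sqrt{nh}$,
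$$R(\Lambda)\le C\Big\{h^{s_1}+\frac{\sigma+h^2}{\sqrt{nh}}\Big\}.$$
The stated $b$ satisfies Assumption 3 and gives the claimed order.

**Step 2: a reduction.** For the lower bound, let $R$ be as in Lemma A.3.

If $R\ge h^2$, parts (a) and (b) of that lemma give $R\ge c\rho(2)$. This suffices, because $\rho(2)\ge\rho(s_1)$, and $\rho(2)\ge\sigma^{3/4}n^{-1/2}$ when $\sigma\ge n^{-2}$.

We may therefore assume $R<h^2$. By part (b), $\ell=t/h$ then satisfies $\langle\ell^2\rangle\le C_0^2$ for a constant $C_0$.

**Step 3: the influence function stays away from zero.** Put $\Psi=\langle\psi_{\ell,1}\rangle$ and $\Phi(\omega)=\langle e^{i\omega\ell}\rangle$. For complex $s$, Gaussian integration gives
$$\int e^{su}\psi_{t,r}(u)\,du=r^2s\{r^2s-t(2+r^2s^2)\}\,e^{st+r^2s^2/2}. \tag{A.8}$$
Hence
$$\int e^{i\omega u}\Psi(u)\,du=-\omega e^{-\omega^2/2}U(\omega),\qquad U=\omega\Phi+(2-\omega^2)\Phi'.$$
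Solving for $\Phi$ on $[0,\sqrt2)$ gives
$$\Phi(\omega)=\sqrt{2-\omega^2}\,\Big\{2^{-1/2}+\int_0^\omega U(s)(2-s^2)^{-3/2}ds\Big\}.$$

Choose $\omega_1<\sqrt2$ with $\omega_1/\sqrt{2(2-\omega_1^2)}>C_0+1$. If $|U|$ were sufficiently small on $[0,\omega_1]$, the last formula would give $|\Phi'(\omega_1)|>C_0$. This is impossible, since $|\Phi'|\le\langle|\ell|\rangle\le C_0$.

So $\sup_{[0,\omega_1]}|U|\ge c$. Since $|\Phi''|\le C_0^2$, the function $U$ is uniformly Lipschitz on $[0,2]$. A bound $|U(\omega)|\ge c$ therefore holds at some $\omega\in[c,2]$. For that $\omega$ and a suitable $\vartheta$,
$$\int\cos(\omega u+\vartheta)\Psi(u)\,du\ge c,\qquad\text{and hence}\qquad\int\Psi^2\ge c. \tag{A.9}$$
For the second inequality, use $\int|u\Psi(u)|\,du\le C\langle(1+|\ell|)^2\rangle\le C$ to restrict the first integral to a fixed interval. Then apply the Cauchy–Schwarz inequality.

**Step 4: the lower bound.** On $J$, take
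$$f(u)=\frac{1+\tau\cos\{\omega(u-x)/h+\vartheta\}}{4d},\qquad\tau\in\{0,\ \tau_0(h/2)^\alpha\}.$$
Let $\tilde\psi$ be (1) with $k$ in place of $\phi$. By (A.1) and $r/h\to1$, the difference $h^{-1}\langle\tilde\psi\rangle(h\,\cdot)-\Psi$ tends to zero in $L^1$ and $L^2$.

We have $\|4dM-\mathbf e\|_4\le C\{\tau+h+(nh)^{-1/2}\}$. Therefore
$$\langle Q\rangle=\langle r^2-t^2\rangle+\frac{4d}n\sum_i\langle\tilde\psi\rangle(X_i-x)+\mathrm{Rem},$$
where, by Lemma A.3(c) and (d),
$$\|\mathrm{Rem}\|_2\le C(h^2\tau^2+h^4+h/n)\le C(h^2\tau^2+R).$$

For $\tau=0$, (A.9) shows that the middle term has standard deviation at least $ch^2/\sqrt{nh}$. Between the two values of $\tau$, its mean changes by at least $ch^{2+\alpha}$, while $h^2\tau^2=o(h^{2+\alpha})$. By Lemma A.3(a), both $h^2/\sqrt{nh}$ and $h^{2+\alpha}$ are at most $CR$.

Adding the bounds in Lemma A.3(a) and (d) gives
$$R\ge c\Big\{h^{s_1}+\frac{\sigma+h^2}{\sqrt{nh}}\Big\}\ge c\big\{\rho(s_1)+\sigma^{3/4}n^{-1/2}\big\}.\qquad\square$$

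### A.3. Proof of Proposition 1

The function $\beta(\xi)=e^{\kappa\xi}\sin(\nu\xi)$ solves $a_2\beta''-a_1\beta'+a_0\beta=0$ and vanishes at $0$ and $\xi^*$. Integration by parts gives, for every smooth $G$,
$$\int_0^{\xi^*}\beta\,(a_2G''+a_1G'+a_0G)\,d\xi=a_2\nu\{G(0)+e^{\kappa\xi^*}G(\xi^*)\}. \tag{A.10}$$

Under $\Pi_\xi$, the mean of $r^2-t^2$ is $\{\theta-3(1-\theta)\}e^\xi=-a_0e^\xi$. Thus (A.10) with $G\equiv1$ proves the first claim.

For the second, fix an imaginary $s$. Put $p=e^\xi s^2/2$ and $G(\xi)=pe^p$, so that
$$G'=(1+p)G,\qquad G''=(1+3p+p^2)G.$$
At $(t,r)=(0,e^{\xi/2})$, the transform (A.8) equals $2e^\xi G(\xi)$.

To average (A.8) under $\Pi_\xi$, use $Ee^{aW}=(1+a^2)e^{a^2/2}$ and $E(We^{aW})=a(3+a^2)e^{a^2/2}$. The result is
$$-2e^\xi G\,\big\{\theta(6-7\theta)+4\theta(1-\theta)p+4\theta^2(1-\theta)^2p^2\big\}.$$

This equals $-2e^\xi(a_2G''+a_1G'+a_0G)$. Indeed, the coefficients of $p^2$ and $p$ agree by the definitions of $a_2$ and $a_1$. The constant terms agree because
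$$a_2+a_1+a_0-\theta(6-7\theta)=(1-\theta)^2(3-8\theta^2)=0.$$

By (A.10), the integral of (A.8) against the measure (3) is zero. So the continuous integrable function $\langle\psi_{t,r}\rangle$ has zero Fourier transform, and it vanishes everywhere. $\square$

### A.4. Proof of Theorem 2

Under $\Lambda_*$, the widths lie in a fixed compact subset of $(0,\infty)$. Given the width, the shift is symmetric with Gaussian tails. Also $\langle|t|\rangle\le\sqrt{3(1-\theta)/\theta}\,\langle r\rangle<1.4\langle r\rangle$.

Conditioning on $|t|\le\log n$ changes each moment, and changes $\langle\psi_{t,r}\rangle$ uniformly in $u$, by less than any power of $n^{-1}$. Hence $\Lambda_h\in\mathcal S$, and the bound on its mean absolute shift holds.

By Proposition 1 and symmetry, $\Lambda_h$ satisfies the conditions of Lemma A.2. Moreover, (2) is smaller than any power of $n^{-1}$ in every sample. That lemma gives the risk bound. Assumption 1 places the stated $h$ in the permitted range, and substitution gives the last claim. $\square$

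### A.5. Proof of Theorem 3

Let $R\le R(\Lambda)$ be as in Lemma A.3, whose parts we now combine.

Parts (b) and (e) give $\langle r+|t|\rangle\le CR^{1/s_2}$. Part (a) then gives $R^{1+1/(2s_2)}\ge c\sigma n^{-1/2}$, that is, $R\ge c\rho(s_2)$.

Hölder's inequality with (c) and (d) gives
$$\langle r^2\rangle\le\langle r\rangle^{2/3}\langle r^4\rangle^{1/3}\le Cn^{2/3}R .$$
By (b), $\langle r+|t|\rangle\le Cn^{1/3}R^{1/2}$. Part (a) gives $R^{5/4}\ge c\sigma n^{-2/3}$, that is, $R\ge c\sigma^{4/5}n^{-8/15}$.

If $\langle|t|\rangle\le A\langle r\rangle$, part (c) gives $\langle r+|t|\rangle\le CnR$. Part (a) then gives $R^{3/2}\ge c\sigma/n$. $\square$

### A.6. Proof of Corollary 1

By Lemma A.1(i), the normalized moment matrix of the unshifted local cubic fit is uniformly nonsingular on $\mathcal E$. Its weights are therefore $O\{e^{-2|y_i|}/(nr)\}$, and they reproduce cubics. Its risk is $O(r^4+\sigma/\sqrt{nr})$, which is $O\{\rho(4)\}$ for the stated $b$.

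Next, $\rho(s)/\rho(4)\to\infty$ for $s<4$, and
$$\frac{\sigma^{3/4}n^{-1/2}}{\rho(4)}=(n^{2/5}\sigma)^{-5/36},\qquad\frac{(\sigma/n)^{2/3}}{\rho(4)}=(n\sigma)^{-2/9},\qquad\frac{\sigma^{4/5}n^{-8/15}}{\rho(4)}=(n\sigma)^{-4/45}.$$
Claims (i)–(iii) follow from Theorems 1–3. $\square$
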